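\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1}}

\title{Heavily Loaded Parallel Allocations:\\ Tight Round Bounds down to Perfect Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the parallel allocation of $m$ balls into $n$ bins by symmetric algorithms, in which a ball can address bins only through its own random port numbering. Let the average load $\mu=m/n$ be at least $\ln^{100}n$. For every integer target load $L=\mu+\eps$ with $\eps\ge0$, and every bound $2\le d\le n$ on the number of bins that a ball may contact, we show that the optimal number of rounds, with messages of unrestricted size, is
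\[
\Theta\Big(\min\big\{\lceil\log_{\mu}\kappa\rceil\cdot\lceil\log_{d\mu}\kappa\rceil,\ \lceil\log_{d\mu}n\rceil\big\}\Big),\qquad\text{where }\kappa=2+1/\eps .
\]
Previously, Lenzen, Parter and Yogev obtained load $m/n+O(1)$ in $O(\log\log(m/n)+\log^*n)$ rounds, and proved a lower bound for a class of threshold algorithms. Our lower bound applies to all adaptive symmetric algorithms with $d$ contacts per ball.

For small $d$ the first term is \emph{quadratic} in $\log(1/\eps)$, whereas existing round elimination arguments give bounds linear in it. We obtain the square by eliminating many rounds at nearly the cost of one. The same argument shows that on a regular tree of fixed degree, matching each vertex with probability $1-\eps$ takes $\Omega(\log^2(1/\eps)/\log\log(1/\eps))$ rounds in the LOCAL model.
\end{abstract}

\section{Introduction}
Suppose that $m\gg n$ balls have to be placed into $n$ anonymous bins, with all balls acting at once. Without communication, the fullest bin exceeds the average load $\mu=m/n$ by about $\sqrt{\mu\log n}$. With enough communication, every bin can be kept at the optimal load $\lceil\mu\rceil$. In this paper we determine how many rounds are needed for each target load, provided that $\mu$ is at least a fixed power of $\log n$.

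\paragraph{The Classical Setting.}
For $m=n$, Azar et al.~\cite{ABKU} showed that two random choices per ball give load $O(\log\log n)$ when the balls arrive one at a time. Adler et al.~\cite{ACMR} and Stemann~\cite{Ste} studied parallel versions of this process. Lenzen and Wattenhofer~\cite{LW} gave an adaptive symmetric algorithm with load $2$, $O(n)$ messages and $\log^*n+O(1)$ rounds. They also proved a matching lower bound, which restricts the amount of communication but not the way in which nodes make decisions.

\paragraph{The Heavily Loaded Setting.}
Berenbrink et al.~\cite{BCSV} proved that the sequential two-choice process has load $\mu+O(\log\log n)$ for all $m$. In the parallel setting, Lenzen, Parter and Yogev~\cite{LPY} achieved load $\mu+O(1)$ in $O(\log\log\mu+\log^*n)$ rounds. They showed that the $\log\log\mu$ term is needed by \emph{uniform threshold algorithms}, in which balls keep sending requests to fresh random bins and bins accept up to a threshold. They asked whether other symmetric algorithms can be faster. To our knowledge, no superconstant lower bound for general symmetric algorithms was known in the range of $\mu$ considered here, even for the optimal load.

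\paragraph{Our Results.}
A \emph{$d$-contact algorithm} is a symmetric algorithm in which each ball uses at most $d$ distinct bins during the whole execution. The ball may select them adaptively, and messages may be of any size. A bin can be reached only through a port of the ball; learning the name of a bin does not reveal that port. The model is defined in Section~\ref{sec:alg}.

For an integer target load $L\ge\mu$, call $\eps=L-\mu$ the \emph{slack}. Put $\kappa=2+1/\eps$, with $\kappa=\infty$ if $\eps=0$, and
\begin{equation}\label{eq:T}
T=\min\big\{\lceil\log_{\mu}\kappa\rceil\cdot\lceil\log_{d\mu}\kappa\rceil,\ \lceil\log_{d\mu}n\rceil\big\}.
\end{equation}
The implied constants in the next two theorems are absolute.

\begin{theorem}\label{thm:upper}
Let $\mu\ge\ln^{100}n$ and $2\le d\le n$, and let $L\ge\mu$ be an integer. There is a $d$-contact algorithm that runs for $O(T)$ rounds and achieves maximal load at most $L$ with high probability. Each ball sends and receives $O(d)$ messages in total. If $\eps\ge n^{-1/2}$ and $\mu\le n$, then $O(\lceil\log_{\mu}\kappa\rceil\lceil\log_{d\mu}\kappa\rceil)$ rounds suffice with messages of $O(\log\log n)$ bits.
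\end{theorem}

Our main contribution is the matching lower bound.

\begin{theorem}\label{thm:lower}
Let $\mu\ge\ln n$ and $2\le d\le n$, and let $L\ge\mu$ be an integer. Every $d$-contact algorithm that places all balls with maximal load at most $L$ with probability at least $1/2$ runs for $\Omega(T)$ rounds.
\end{theorem}

To read the formula, assume that $\mu\ge\ln^{100}n$ and $d\le\mu^{O(1)}$. This covers all algorithms that send polylogarithmically many messages per ball. Two contacts are then as good as $d$, and there are three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
slack & optimal number of rounds\\\hline
$\eps\ge1/\mu$ & $\Theta(1)$\\
$1\le\log_\mu(1/\eps)\le\sqrt{\log_\mu n}$ & $\Theta\big((\log_\mu(1/\eps))^2\big)$\\
all smaller $\eps$, including $\eps=0$ & $\Theta(\lceil\log_\mu n\rceil)$
\end{tabular}
\end{center}
The first line answers the question of~\cite{LPY} in this range of $\mu$. It covers the load $\lceil\mu\rceil+1$, and it covers the optimal load $\lceil\mu\rceil$ unless $\mu$ is an integer or lies just below one. At the other extreme, if $n$ divides $m$ and $\mu$ is polylogarithmic, perfect balance takes $\Theta(\log n/\log\log n)$ rounds. Additional contacts reduce only one of the two factors in the first term of~\eqref{eq:T}.

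\paragraph{Matchings on Regular Trees.}
The lower bound comes from a theorem about local algorithms on trees, which also applies to ordinary matchings. Khoury and Schild~\cite{KS} showed that $\Omega(\log(1/\eps))$ rounds are needed to match all but an $\eps$ fraction of the vertices of a regular tree. This is tight when the degree is at least $\mathrm{poly}(1/\eps)$~\cite{KPSW}. For fixed degree we nearly square the bound.

\begin{theorem}\label{thm:matching}
Fix $\Delta\ge3$. A randomized LOCAL algorithm on the infinite $\Delta$-regular tree that outputs a matching, and leaves each vertex unmatched with probability at most $\eps$, needs $\Omega(\log^2(1/\eps)/\log\log(1/\eps))$ rounds as $\eps\to0$. This holds even if the bipartition is given. Consequently, the coding radius $X$ of any finitary factor of i.i.d.\ perfect matching of this tree satisfies $\Pr[X>r]\ge\exp(-O(\sqrt{r\log r}))$.
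\end{theorem}

\paragraph{Additional Related Work.}
The closest technique to ours is round elimination via self-reduction, introduced in~\cite{KS}. Balliu et al.~\cite{BCDO} simplified it and showed that, for $b$-matchings, removing one round increases the error by a factor $O(\sqrt b)$. Balliu, d'Amore and Olivetti~\cite{BDO} extended it to a general class of problems. These arguments lose a fixed factor in every round, so their bounds are linear in $\log(1/\eps)$. The case $k=1$ of our Lemma~\ref{lem:main} is a variant of their step.

Czumaj, Riley and Scheideler~\cite{CRS} showed that two random choices per ball admit an allocation of load $\lceil\mu\rceil$ once $\mu$ is a large multiple of $\log n$. Bender et al.~\cite{BKSS} smooth loads by moving preassigned groups of balls to their second choices, in work on history independence. Our algorithm uses such groups too. Lyons and Nazarov~\cite{LN} used augmenting paths to construct perfect matchings of regular trees as factors of i.i.d. See~\cite{Lyo} for the transfer of facts about random graphs to such factors, and~\cite{BCG} for the relation between coding radii and distributed algorithms.

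\subsection{Our Approach in a Nutshell}
\paragraph{The Algorithm.}
We start from the main idea of~\cite{LPY}: if a bin is offered slightly more balls than its threshold allows, it fills to the threshold exactly. We apply this to smaller and smaller random sets of bins, called \emph{hubs}. Each hub keeps $\mu^{0.4}$ places in reserve. In a phase, all surplus load is sent to the current hubs. They fill up, and only a $\mu^{-0.1}$ fraction of the surplus is left for the next set of hubs. After $O(\lceil\log_\mu\kappa\rceil)$ phases the slack is concentrated on so few bins that it absorbs their fluctuations.

A ball is unlikely to know a hub. We therefore move surplus along chains of balls, each of which takes the place of the next. The chains have length $O(\lceil\log_{d\mu}\kappa\rceil)$, which is the second factor in~\eqref{eq:T}. The term $\log_{d\mu}n$ is the time needed to learn the entire instance.

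\paragraph{The Lower Bound.}
One might hope to overlap the phases and pay the sum of the two factors. We show that no algorithm can avoid the product. A fast algorithm sees a random tree of balls and bins. Let $u_t$ measure how uncertain its decision on an edge is, given everything within distance $t$. We prove that once $u_t$ is exponentially small in $k\log(d\mu)$, the next $k$ layers \emph{together} reduce it by a factor of only about $\sqrt L$, up to powers of $k$ and a logarithm.

The information revealed by one more layer changes the predicted decision on an edge by a mean-zero amount, which we call a \emph{signal}. Almost every node uses its capacity exactly, so the other edges at the node must compensate. This lets us carry the correlation between signals and decisions $k$ steps further. The difficulty is that very many signals may pile up on one edge, and the resulting estimate is then useless. So we discard signals wherever too many of them meet.

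It remains to show that little is discarded. The signals of substantial variance are rare, and small subgraphs of a random graph are almost forests. In a rooted forest a signal travels up and then down, and two descending signals never meet from different directions. Each meeting can thus be charged to ascending signals, which follow a single path. We prove a version of this statement for graphs that are almost forests.

\section{Preliminaries}
Throughout, $n$ is sufficiently large. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-c}$, for any prescribed constant $c$. We write $y^+=\max\{y,0\}$.

\begin{lemma}[Chernoff Bound]\label{lem:chernoff}
If $X$ is a sum of independent $0$-$1$ variables, $\E X\le M$ and $0<y\le M$, then $\Pr[|X-\E X|\ge y]\le2e^{-y^2/(3M)}$.
\end{lemma}

\begin{lemma}[Efron--Stein Inequality~\cite{ES}]\label{lem:es}
If $\xi,\zeta$ are independent and $X$ is a bounded function of them, then
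$\mathrm{Var}\,X\le\E(X-\E[X\mid\xi])^2+\E(X-\E[X\mid\zeta])^2$.
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $X$ be a sum of independent mean-zero variables with values in $[-1,1]$, and let $\mathrm{Var}\,X\le W^2$ with $W\ge1$. Then $\E(|X|-Wh)^+\le2We^{-h}$ for every $h$.
\end{lemma}
\begin{proof}
As $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E e^{\pm X/W}\le e$, and so $\E e^{|X|/W}\le2e$. Now use $y^+\le e^{y-1}$ with $y=|X|/W-h$.
\end{proof}

\section{The Parallel Symmetric Algorithm}\label{sec:alg}
In this section we fix the model and prove Theorem~\ref{thm:upper}.

\paragraph{The Model.}
We use the rounds of~\cite{LPY}. First balls send messages to bins. Then bins send messages to balls that have contacted them, now or earlier. Finally, balls may commit to a bin. Computation, private randomness and message size are unrestricted, and all nodes know $m,n,d$ and $L$. An algorithm runs for a prescribed number $R\ge1$ of rounds.

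Symmetry means that each ball addresses the bins through its own port numbering, and that these numberings are independent uniformly random permutations. In a $d$-contact algorithm each ball uses at most $d$ ports, counting the one it commits to. Every node may know its own identifier, from $\{1,\dots,m\}$ or $\{1,\dots,n\}$, and identifiers may be sent in messages, but they cannot be used as addresses. Allowing identifiers only strengthens the lower bound. Our algorithms need none, or can draw them at random.

\paragraph{Carriers and Funnels.}
For the rest of the section $\mu^{0.01}\ge\ln n$. Each ball samples $d$ ports independently and uniformly. The first leads to its \emph{home}, and the others lead to its \emph{alternatives}. The ball picks a uniformly random \emph{type} from a set of at most $\ln^2n$ types, and reports it to its home. It is provisionally placed there.

By Lemma~\ref{lem:chernoff}, w.h.p.\ every bin is home to $\mu\pm\mu^{0.52}$ balls, and to at least $\lambda=\lceil\mu^{0.9}\rceil$ balls of each type. Each bin appoints $\lambda$ balls of each type as its \emph{carriers} and orders them. We condition on all of this. The alternatives remain independent uniformly random bins.

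Given a nonempty set $H$ of bins and carriers of types $0,\dots,\ell$, we build a \emph{funnel of depth $\ell$} in $O(\ell+1)$ rounds. Let $S_\ell=H$, and do the following for $i=\ell,\dots,0$.
\begin{enumerate}
\item Every carrier of type $i$ asks its alternatives whether they belong to $S_i$. If one does, the carrier \emph{hits} and tells its home. Its \emph{target} is its first alternative in $S_i$.
\item If $i\ge1$, let $S_{i-1}$ be the set of bins with a hitting carrier of type $i$. Each $v\in S_{i-1}$ selects the first such carrier, whose target we denote by $\pi_i(v)$.
\end{enumerate}
Suppose that $H$ is independent of the alternatives of these carriers. Then, given the answers to all queries, the targets are independent, and those of type $i$ are uniform in $S_i$.

\begin{lemma}\label{lem:funnel}
For such a set $H$, the following hold w.h.p. First, $|S_{i-1}|\ge\min\{n/2,\sqrt{d\mu}\,|S_i|\}$ for $1\le i\le\ell$. Second, if $|S_0|\ge n\mu^{-0.45}/2$, then every bin has at least $\mu^{0.44}$ hitting carriers of type $0$.
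\end{lemma}
\begin{proof}
Given $S_i$, the bins join $S_{i-1}$ independently, each with probability
\[
1-(1-|S_i|/n)^{\lambda(d-1)}\ge0.6\min\{1,\lambda(d-1)|S_i|/n\}.
\]
Hence $|S_{i-1}|\ge\frac12\min\{n,\lambda(d-1)|S_i|\}$ w.h.p., and $\lambda(d-1)/2\ge\sqrt{d\mu}$. For the second part, the number of hitting carriers of type $0$ at a bin is binomial with mean at least $\mu^{0.45}/2$.
\end{proof}

\paragraph{The Algorithm $\A_{hub}$.}
Assume that $n^{-1/2}\le\eps<2$ and $\mu\le n$. Define densities and reserves by
\[
\rho_0=1,\quad\beta_0=\lceil\mu^{0.6}\rceil,\qquad\qquad\rho_j=\mu^{-(j-1)/10},\quad\beta_j=\beta=\lceil\mu^{0.4}\rceil\quad(j\ge1).
\]
Let $J$ be minimal with $\rho_J\le\eps\mu^{-1/4}$, and let $\ell=\lceil2\log_{d\mu}(1/\rho_J)\rceil$. Then $J\ge2$ and $\rho_J\ge\eps\mu^{-0.35}\ge n^{-0.85}$. Thus $J=O(\lceil\log_\mu\kappa\rceil)$ and $\ell=O(\lceil\log_{d\mu}\kappa\rceil)$, and both are $o(\ln n)$. Each phase $j=0,\dots,J$ has its own types $0,\dots,\ell$.

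Every bin joins the hub set $H_j$ independently with probability $\rho_j$. The threshold of bin $v$ at the start of phase $j$ is
\[
\tau_{v,j}=L-\sum_{j\le i\le J:\ v\in H_i}\beta_i .
\]
Each unit of provisional load above the threshold is called a \emph{token}. Phase $j$ moves all tokens to $H_j$, as follows.
\begin{enumerate}
\item If $\rho_j\ge\mu^{-0.45}$, build a funnel of depth $0$ for $H_j$. Each bin moves one hitting carrier per token to its target.
\item Otherwise, build a funnel of depth $\ell$ for $H_j$.
\begin{enumerate}
\item Each token launches $P=\lceil\ln^2n\rceil$ \emph{probes}. Every probe uses its own hitting carrier of type $0$ to reach that carrier's target $v_0$. It then visits $v_i=\pi_i(v_{i-1})$ in steps $i=1,\dots,\ell-1$.
\item Probes that reach the same bin in the same step $i\in\{0,\dots,\ell-1\}$ are discarded. The surviving probes are acknowledged back along their paths.
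\item Each token selects its first surviving probe. The carriers used by this probe, and the selected carrier of type $\ell$ at $v_{\ell-1}$, move to their targets.
\end{enumerate}
\end{enumerate}
After phase $J$, every ball commits to its current bin.

Surviving probes use disjoint sets of carriers. So for each token, step 2(c) lowers the load of its bin by one and raises the load of the hub $\pi_\ell(v_{\ell-1})$ by one. Each intermediate bin gains one ball and loses one.

\begin{theorem}\label{thm:hub}
Let $\ln^{100}n\le\mu\le n$ and $n^{-1/2}\le\eps<2$. Algorithm $\A_{hub}$ runs for $O(\lceil\log_\mu\kappa\rceil\lceil\log_{d\mu}\kappa\rceil)$ rounds and has maximal load at most $L$ w.h.p. Each ball sends and receives $O(d)$ messages of $O(\log\log n)$ bits.
\end{theorem}
\begin{proof}
There are $J+1$ phases of $O(\ell)$ rounds each. W.h.p.\ $|H_j|\in(1\pm0.1)\rho_jn$ for all $j$, and we fix such sets. We show by induction that, w.h.p., the load of every bin $v$ at the start of phase $j$ lies in $[\tau_{v,j},\tau_{v,j}+2\beta_j]$. For $j=0$ this holds because the loads are $\mu\pm\mu^{0.52}$ and $J\beta\le\mu^{0.42}$.

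Under the invariant, the number of tokens is exactly $t_j=\sum_{i\ge j}\beta_i|H_i|-\eps n$. By the choice of $J$,
\begin{equation}\label{eq:surplus}
\frac{t_j}{|H_j|}-\beta_j=\frac{\sum_{i>j}\beta_i|H_i|-\eps n}{|H_j|}\quad
\begin{cases}
=(1+o(1))\beta&\text{if }j=0,\\
\in[\mu^{0.3}/2,\,2\mu^{0.3}]&\text{if }0<j<J,\\
\le-\mu^{1/4}/2&\text{if }j=J.
\end{cases}
\end{equation}
In the middle case we used $\eps n/|H_j|\le2\mu^{1/4}$. In all cases $t_j\le2\beta_j|H_j|$.

\begin{claim}\label{cl:deliver}
W.h.p.\ phase $j$ moves every token. Given this, the destinations of the tokens are independent and uniform in $H_j$.
\end{claim}
\begin{proof}
The alternatives used in phase $j$ are independent of the earlier phases. In phase $0$ all $\lambda\ge2\beta_0$ carriers of type $0$ at a bin hit. In the other phases that use step~1, Lemma~\ref{lem:funnel} provides $\mu^{0.44}\ge2\beta$ hitting carriers per bin. Their targets are independent and uniform, as required.

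Now consider step~2. Lemma~\ref{lem:funnel} and the choice of $\ell$ give $|S_0|\ge n/2$. Hence every bin can launch its at most $2\beta P\le\mu^{0.43}$ probes. There are at most $\mu^{0.43}|H_j|$ probes in all, and for $i<\ell$,
\[
|S_i|\ge\min\{n/2,\sqrt\mu\,|H_j|\}\ge\mu^{0.45}|H_j|/4 .
\]
Condition on the answers to all queries. The \emph{trajectory} of a probe is the sequence $v_0,\dots,v_{\ell-1}$ that it would follow if no probes were discarded. Two trajectories that meet in some step agree from then on.

Fix a token. Expose the trajectories of all other tokens, and then its own $P$ trajectories one by one. Call a trajectory \emph{late} if it meets one that was exposed before it. Until such a meeting, each new position is uniform in the corresponding $S_i$. So, whatever has been exposed, a trajectory is late with probability at most $4\ell\mu^{-0.02}\le1/16$. The probability that at least $P/2$ of the token's trajectories are late is at most $2^P16^{-P/2}=2^{-P}$.

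Suppose that fewer than $P/2$ are late. The remaining ones have distinct endpoints, which are not shared with other tokens. Each late trajectory shares its endpoint with at most one of them. Hence some trajectory of the token meets no other, and its probe survives. A union bound over the at most $n^2$ tokens proves the first assertion.

Finally, the selected probes end in distinct bins of $S_{\ell-1}$, and $\pi_\ell$ has not been exposed. Its values at these bins are independent and uniform in $H_j$.
\end{proof}

By Claim~\ref{cl:deliver} and Lemma~\ref{lem:chernoff}, w.h.p.\ every hub receives $t_j/|H_j|\pm\mu^{0.02}\sqrt{2\beta_j}$ tokens. The deviation is $O(\mu^{0.32})$ for $j=0$ and $O(\mu^{0.22})$ for $j\ge1$. If $j<J$, then by~\eqref{eq:surplus} every hub receives between $\beta_j$ and $\beta_j+2\beta$ tokens, while its threshold rises by $\beta_j$. Every other bin is left exactly at its threshold. This restores the invariant. If $j=J$, every hub receives at most $\beta_J$ tokens, so all final loads are at most $L$.

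\paragraph{Number of Messages.}
A ball reports its type once and queries its alternatives at most once. It relays at most one probe, one acknowledgment and one order to move. The schedule is fixed, so all messages other than the type have constant size.
\end{proof}

\paragraph{Very Small Slack.}
In the remaining cases the bins learn the whole instance. This is the only place where we use large messages.

\begin{lemma}\label{lem:gather}
If $\mu\ge\ln^{100}n$, a $d$-contact algorithm achieves load $\lceil\mu\rceil$ w.h.p.\ in $O(\lceil\log_{d\mu}n\rceil)$ rounds, with $O(d)$ messages per ball.
\end{lemma}
\begin{proof}
Use types $0,\dots,\ell$ with $\ell=\lceil2\log_{d\mu}n\rceil$. After the carriers are appointed, each ball obtains the identifier of its first alternative and reports it, with its own, to its home. For $i=0,\dots,\ell$, every carrier of type $i$ copies all that its home knows to all its alternatives. For any bin $v$, Lemma~\ref{lem:funnel} with $H=\{v\}$ shows that w.h.p.\ every bin is joined to $v$ by carriers of types $0,\dots,\ell$, in this order. So all bins learn the first two choices of all balls. They compute the same optimal allocation that uses these choices, and inform the balls.

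It is known that this allocation has load $\lceil\mu\rceil$ w.h.p.~\cite{CRS}; we include the short proof. By Hall's theorem, it suffices that each set $S$ of $s$ bins, $0<s<n$, contains both choices of at most $\mu s$ balls. If $s\le n/2$, the expected number of such balls is at most $\mu s/2$. If $s>n/2$, we need $\mu(n-s)$ balls with a choice outside $S$, and their expected number is between $1.5\mu(n-s)$ and $2\mu(n-s)$. With $s'=\min\{s,n-s\}$, the failure probability is at most $2e^{-\mu s'/24}$ in both cases. There are at most $n^{s'}$ sets of size $s$, so a union bound applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\eps\ge2$, decrease $L$ until $\eps\in[1,2)$. This changes neither term of~\eqref{eq:T}. If $\eps<n^{-1/2}$ or $\mu>n$, then $\lceil\log_{d\mu}n\rceil\le2T$, and we use Lemma~\ref{lem:gather}. Otherwise we use the faster of the two algorithms.
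\end{proof}

\section{Lower Bound for Symmetric Algorithms}
We first prove a lower bound for local rules on a random tree (Section~\ref{sec:tree}). We then show that a fast $d$-contact algorithm yields such a rule (Section~\ref{sec:sim}).

\paragraph{The Random Tree.}
Fix integers $2\le d\le\Delta$ and $1\le L\le\Delta$, and a random variable $D\in\{0,\dots,\Delta\}$ with mean $\bar D\ge d$. The vertices of the tree are alternately balls and bins. A ball other than the root has $d-1$ children. A bin other than the root has $i-1$ children with probability $i\Pr[D=i]/\bar D$, independently of other bins. The tree may be rooted at a bin with $D$ children, at a ball with $d$ children, or at an edge, whose two ends then both follow the rules for non-root vertices. Each vertex has an independent uniform label from $[0,1]$.

Let $B_t(v)$ be the labelled subtree spanned by the vertices within distance $t$ of $v$. For $e=\{v,w\}$, let $B_t(e)=B_t(v)\cup B_t(w)$. Given such a view around the root, the subtrees below its outermost vertices are independent. We call this the \emph{branching property}.

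A \emph{local function} of a vertex, an edge or a directed edge is a bounded measurable function of a view of some fixed radius. We write $\av F$ for the total of $F$ per bin. That is,
\[
\av F=\E F(\text{root bin})+\frac{\bar D}{d}\,\E F(\text{root ball})
\quad\text{or}\quad
\av F=\bar D\,\E F(\text{root edge}),
\]
for functions of vertices and of edges respectively. For a function of directed edges we add the two directions.

These quantities are limits of finite sums. Let $G_\nu$ have $\nu$ bins, with degrees at most $\Delta$ whose empirical distribution tends to that of $D$, and the appropriate number of balls of degree $d$. Match the half-edges of the two sides uniformly at random, and add independent labels. As $\nu\to\infty$, views of fixed radius around two random roots converge in total variation to independent views of the tree. Set a local function $F$ to zero where the view is not a tree. By Chebyshev's inequality,
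\begin{equation}\label{eq:limit}
\frac1\nu\sum_{G_\nu}F\longrightarrow\av F\quad\text{in probability.}
\end{equation}
In particular, we may compute $\av F$ for a function of directed edges by collecting its values at their heads, or at their tails. This is the mass transport principle~\cite{AL}.

\begin{definition}
A \emph{rule of radius $r$} assigns to each edge $e$ a value $x_e\in\{0,1\}$, as a function of $B_r(e)$, so that almost surely
\[
z_v:=c_v-\sum_{e\ni v}x_e\ge0\quad\text{for all }v.
\]
Here $c_v=1$ for balls and $c_v=L$ for bins. The \emph{deficiency} of the rule is $\av z$.
\end{definition}
The deficiency counts unplaced balls and unused places, per bin.

\subsection{Lower Bound for Rules on Trees}\label{sec:tree}
\begin{theorem}\label{thm:tree}
Let $0<\delta<1/16$, and put
\[
h=\ln(\Delta/\delta),\qquad\Gamma=500\sqrt L\,h^5,\qquad K=\max\big\{1,\lfloor\tfrac1{160}\log_\Delta(1/\delta)\rfloor\big\}.
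\]
Every rule of deficiency at most $\delta$ has radius $r\ge K\big(\frac12\log_\Gamma(1/\delta)-2\big)$.
\end{theorem}

We begin with the fact that rare signals seldom meet. Let $\sigma\ge0$ be a local function of directed edges. For a directed edge $g$, let $\omega_j(g)$ be the sum of $\sigma(e_1)$ over all non-backtracking walks $e_1,\dots,e_j$ with $e_j=g$. Define
\[
M_j(v)=\sum_{g\text{ into }v}\omega_j(g)-\max_{g\text{ into }v}\omega_j(g),
\]
where an empty maximum is $0$. This is the weight that reaches $v$ in $j$ steps from all directions but the heaviest one.

\begin{lemma}\label{lem:meet}
Suppose that $k=1$ or $\av{\mathbf 1_{\sigma>0}}\le\Delta^{-75k}$. Then $\av{M_j}\le6\av\sigma$ for $1\le j\le k$.
\end{lemma}
\begin{proof}
The case $k=1$ is immediate. Otherwise let $\eta=1/(6k)$. We work in $G_\nu$ and let $\nu\to\infty$.

For large $\nu$, the graph $G_\nu$ has at most $\Delta\nu$ vertices and at least $\nu$ edges. Let $s\le\Delta^{-72k}\nu$ and $q=\lceil(1+\eta)s\rceil$. A given set of $s$ vertices spans at least $q$ edges with probability at most
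\[
\binom{s\Delta}{q}\Big(\frac{s\Delta}{\nu}\Big)^q\le\Big(\frac{e\Delta^2s}{\nu}\Big)^{(1+\eta)s}.
\]
There are at most $(e\Delta\nu/s)^s$ such sets. So the expected number that span at least $q$ edges is at most $\big(\Delta^{10}(s/\nu)^\eta\big)^s$. This is at most $4^{-s}$, and it tends to $0$ for each fixed $s$. Thus, with probability $1-o(1)$, every set $S$ of at most $\Delta^{-72k}\nu$ vertices spans at most $(1+\eta)|S|$ edges.

Let $U$ be the set of vertices within distance $k$ of the tail of an edge with $\sigma>0$. Every walk that contributes to $\omega_j$ lies in $U$. By~\eqref{eq:limit}, with probability $1-o(1)$ we have $|U|\le2\Delta^{k+1}\Delta^{-75k}\nu\le\Delta^{-72k}\nu$, and so the bound above holds for all $S\subseteq U$. By the max-flow min-cut theorem, each edge within $U$ can then split one unit between its ends so that no vertex receives more than $1+\eta$. Let $\alpha(v\to w)\in[0,1]$ be the share of $v$. Then
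\[
\alpha(v\to w)+\alpha(w\to v)=1,\qquad\sum_{g\text{ out of }v}\alpha(g)\le1+\eta .
\]
It follows that at most one edge into any vertex has $\alpha<1/3$. Hence
\begin{equation}\label{eq:charge}
\sum_vM_j(v)\le\sum_{g:\ \alpha(g)\ge1/3}\omega_j(g).
\end{equation}
It also follows that the non-backtracking successors $g'$ of an edge $g$ within $U$ satisfy $\sum_{g'}\alpha(g')\le\alpha(g)+\eta$. Therefore, for $i\ge1$,
\[
\sum_{g'}\big(\alpha(g')-i\eta\big)^+\le\big(\alpha(g)-(i-1)\eta\big)^+ .
\]
Fix $e_1$. By induction, the sum of $(\alpha(e_j)-(j-1)\eta)^+$ over all non-backtracking walks $e_1,\dots,e_j$ in $U$ is at most $1$. A walk with $\alpha(e_j)\ge1/3$ contributes at least $1/6$, so there are at most six such walks. The right side of~\eqref{eq:charge} is thus at most $6\sum_e\sigma(e)$. Divide by $\nu$ and apply~\eqref{eq:limit}.
\end{proof}

Now fix a rule of radius $r$ and deficiency at most $\delta$. For an undirected edge $e$, let
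\[
p_t(e)=\E[x_e\mid B_t(e)],\qquad u_t=\av{(x-p_t)^2}.
\]
The sequence $u_t$ is nonincreasing and vanishes for $t\ge r$. As $x_e$ takes only the values $0$ and $1$,
\begin{equation}\label{eq:boolean}
\av{|x-p_t|}=2\av{p_t(1-p_t)}=2u_t .
\end{equation}
The next lemma removes $k$ layers of the view at once.

\begin{lemma}\label{lem:main}
Let $s\ge0$ and $k\ge1$, and suppose that $k=1$ or $u_s\le\Delta^{-80k}$. Then
\[
u_s+\delta\le500k^4\sqrt L\,h\,(u_{s+k}+\delta).
\]
\end{lemma}
\begin{proof}
We show that for every $t\ge s+1$,
\begin{equation}\label{eq:goal}
u_{t-1}-u_t\le432k^3\sqrt L\,h\,(u_{t+k-1}+\delta).
\end{equation}
Summing over $t=s+1,\dots,s+k$ then proves the lemma.

\paragraph{Signals.}
Fix $t$. For a directed edge $e=(v\to w)$, define its \emph{signal} and its \emph{weight} by
\[
Y(e)=p_t(e)-\E[p_t(e)\mid B_t(w)],\qquad\sigma(e)=\E[Y(e)^2\mid B_t(w)].
\]
Both have absolute value at most $1$. Given $B_t(w)$, the signal has mean zero and depends only on $B_t(e)\setminus B_t(w)$. We call this set the \emph{far layer} of $e$. It consists of the vertices on $v$'s side of $e$ at distance exactly $t$ from $v$.

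Let $a=\av\sigma=\av{Y^2}$. Conditioning on $B_t(e)$ and then on $B_t(w)$ shows that $a=\av{Yx}$. Given $B_{t-1}(e)$, the far layers of the two directions of $e$ are independent. Apply Lemma~\ref{lem:es} to $p_t(e)$ under this conditioning. Each term on its right side is at most the variance, and $\av{(p_t-p_{t-1})^2}=u_{t-1}-u_t$. We obtain
\begin{equation}\label{eq:a}
u_{t-1}-u_t\le a\le2u_{t-1}.
\end{equation}

Call a signal \emph{heavy} if its weight is at least $\Delta^{-k}$, and \emph{light} otherwise. If $k\ge2$, then $\av{\mathbf 1_{\rm heavy}}\le a\Delta^k\le\Delta^{-75k}$. So Lemma~\ref{lem:meet} applies to $\sigma\mathbf 1_{\rm heavy}$ in both cases. From now on $M_j$ refers to this function, and
\begin{equation}\label{eq:M}
\av{M_j}\le6a\qquad(1\le j\le k).
\end{equation}

\paragraph{Propagation.}
Put $N=288k^3L$ and $W=\sqrt{2kN}=24k^2\sqrt L$. In step $1$, every signal traverses its own edge. For $j=1,\dots,k$, let $V_j(v)$ be the total weight of the heavy signals that arrive at $v$ in step $j$. If $V_j(v)>jN+1$, then $v$ is \emph{blocked} in step $j$, and all signals that arrive at $v$ in this step are discarded. Otherwise $v$ is \emph{open} in step $j$. In that case each arriving signal is copied, in step $j+1$, along every edge at $v$ except the one it came from.

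Let $\varphi_j(g)$ be the sum of the signals that traverse the directed edge $g$ in step $j$, and let $\Psi_j(v)=\sum_{g\text{ into }v}\varphi_j(g)$. Thus $\varphi_1=Y$ and
\begin{equation}\label{eq:rec}
\varphi_{j+1}(v\to w)=\mathbf 1[v\text{ is open in step }j]\cdot\big(\Psi_j(v)-\varphi_j(w\to v)\big).
\end{equation}

\begin{claim}\label{cl:indep}
Let $1\le j\le k$. The view $B_{t+j-1}(v)$ determines which signals arrive at $v$ in step $j$, their weights, and whether $v$ is blocked in that step. Given this view, the arriving signals are independent and have mean zero, and their variances sum to at most $V_j(v)+1$. For a neighbor $w$ of $v$, the same is true of the signals that do not arrive from $w$, given $B_{t+j-1}(\{v,w\})$.
\end{claim}
\begin{proof}
A signal that can arrive in step $j$ starts on an edge $e$ that points toward $v$ and has its tail at distance $j$ from $v$. Its weight is determined by the view of radius $t$ around the head of $e$, which lies in $B_{t+j-1}(v)$. The first statement follows by induction on $j$, because $B_{t+j-2}(v')\subseteq B_{t+j-1}(v)$ for every neighbor $v'$ of $v$.

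Root the tree at $v$. The far layer of $e$ consists of the descendants of its tail at depth $t+j$. Distinct edges $e$ have distinct tails, all at depth $j$. By the branching property, their far layers are independent given $B_{t+j-1}(v)$, and each has the law used in the definition of $Y(e)$. So the signals are independent, with mean zero and variances $\sigma(e)$. There are at most $\Delta^k$ of them, so the light ones have total weight at most $1$. For the last statement, note that $B_{t+j-1}(\{v,w\})$ adds only vertices on $w$'s side.
\end{proof}

Let $A_j=\av{\varphi_jx}$, so that $A_1=a$. Collect $A_j$ at the heads of the edges and $A_{j+1}$ at their tails. By~\eqref{eq:rec}, at an open vertex the two terms of an edge $e$ add up to $\Psi_j(v)x_e$. Therefore
\begin{equation}\label{eq:step}
A_j+A_{j+1}=\big\langle\mathbf 1_{\rm open}\,\Psi_j(v)\,(c_v-z_v)\big\rangle+\Big\langle\mathbf 1_{\rm blocked}\sum_{g\text{ into }v}\varphi_j(g)x_g\Big\rangle ,
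\end{equation}
where ``open'' and ``blocked'' refer to $v$ in step $j$. We bound these two terms, and then $A_{k+1}$.

\begin{claim}\label{cl:open}
The first term of~\eqref{eq:step} has absolute value at most $5Wh\delta$.
\end{claim}
\begin{proof}
The part containing $c_v$ vanishes by Claim~\ref{cl:indep}. For the other part, use
\[
|\Psi_j(v)|\,z_v\le Whz_v+c_v(|\Psi_j(v)|-Wh)^+ .
\]
At an open vertex, $\Psi_j(v)$ has conditional variance at most $kN+2\le W^2$. Moreover, $\av c\le2\Delta$ and $e^{-h}=\delta/\Delta$. Lemma~\ref{lem:tail} gives the bound $Wh\delta+4W\delta$, and $h\ge1$.
\end{proof}

\begin{claim}\label{cl:blocked}
The second term of~\eqref{eq:step} has absolute value at most $a/(2k)$.
\end{claim}
\begin{proof}
At most $L$ edges at $v$ have $x_g=1$, so
\[
\Big|\sum_{g\text{ into }v}\varphi_j(g)x_g\Big|\le\Big(L\sum_{g\text{ into }v}\varphi_j(g)^2\Big)^{1/2}.
\]
By Claim~\ref{cl:indep} and Jensen's inequality, the right side has expectation at most $\sqrt{L(V_j(v)+1)}$ given $B_{t+j-1}(v)$.

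In step $j$, a single edge carries heavy signals of total weight at most $(j-1)N+1$. For $j=1$ this holds because $\sigma\le1$. For $j>1$ it holds because the edge carries nothing unless its tail was open in step $j-1$. Apply this to an edge into $v$ that maximizes $\omega_j$. The other edges into $v$ carry heavy weight at most $M_j(v)$ in total, so
\[
V_j(v)\le(j-1)N+1+M_j(v).
\]
If $v$ is blocked, this forces $M_j(v)>N$, and then $V_j(v)+1\le2kM_j(v)$. At a blocked vertex we thus have
\[
\sqrt{L(V_j(v)+1)}\le\sqrt{2kLM_j(v)}\le M_j(v)\sqrt{2kL/N}=\frac{M_j(v)}{12k}.
\]
The claim follows from~\eqref{eq:M}.
\end{proof}

\begin{claim}\label{cl:last}
$|A_{k+1}|\le4Wh(u_{t+k-1}+\delta)$.
\end{claim}
\begin{proof}
Consider a directed edge $g$, and write $p=p_{t+k-1}$. By Claim~\ref{cl:indep}, given $B_{t+k-1}(g)$, the variable $\varphi_{k+1}(g)$ is a sum of independent mean-zero signals and has variance at most $W^2$. Hence $A_{k+1}=\av{\varphi_{k+1}(x-p)}$. Furthermore,
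\[
|\varphi_{k+1}|\,|x-p|\le Wh|x-p|+(|\varphi_{k+1}|-Wh)^+ .
\]
Each edge is counted in two directions, so by~\eqref{eq:boolean} the first summand contributes $4Whu_{t+k-1}$. By Lemma~\ref{lem:tail}, the second contributes at most $2\Delta\cdot2We^{-h}=4W\delta$.
\end{proof}

Since $|A_1|\le\sum_{j=1}^k|A_j+A_{j+1}|+|A_{k+1}|$, the last three claims give
\[
a\le a/2+5kWh\delta+4Wh(u_{t+k-1}+\delta).
\]
Thus $a\le18kWh(u_{t+k-1}+\delta)$. Together with~\eqref{eq:a}, this proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We first show that $u_0+\delta\ge1/4$. Let $x'_e$ be $p_0(e)$ rounded to the nearest integer. Then $\av{\mathbf 1_{x\ne x'}}\le2u_0$. Given the label of a ball, the values $x'_e$ on its $d$ edges are independent and identically distributed. So exactly one of them is $1$ with probability at most $(1-1/d)^{d-1}\le1/2$. When this does not happen, either the ball is unplaced or $x\ne x'$ on one of its edges. There are $\bar D/d\ge1$ balls per bin, so $\delta+2u_0\ge1/2$.

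Let $s$ be minimal with $u_s+\delta\le\sqrt\delta$. As $\sqrt\delta<1/4$, we have $s\ge1$. Lemma~\ref{lem:main} with $k=1$ gives $u_s+\delta\ge\sqrt\delta/\Gamma$. From $s$ onward the lemma applies with $k=K$, because $K=1$ or $\sqrt\delta\le\Delta^{-80K}$. Since $K\le h$, each application loses a factor of at most $\Gamma$. After $i=\lceil r/K\rceil$ applications,
\[
\delta=u_{s+iK}+\delta\ge\sqrt\delta/\Gamma^{\,i+1}.
\]
Hence $r/K+2\ge i+1\ge\frac12\log_\Gamma(1/\delta)$.
\end{proof}

\subsection{Simulation of Adaptive Algorithms}\label{sec:sim}
Let $\mu\ge\ln n$ and $\Delta=\lceil6d\mu\rceil$. Let $D$ be a Poisson variable of mean $d\mu$, conditioned to be at most $\Delta$. The number of children of a non-root bin is then Poisson of the same mean, conditioned to be at most $\Delta-1$. Each conditioning removes probability at most $2^{-\Delta}\le1/n$, and $\bar D\ge d$.

\begin{lemma}\label{lem:sim}
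Suppose that an $R$-round $d$-contact algorithm places all balls with load at most $L=\mu+\eps\le\Delta$ with probability at least $1/2$. Let $r=2R+2$, and assume that $\Delta^{r+4}\le n^{1/30}$. Then there is a rule of radius $r$ and deficiency at most $\eps+n^{-1/3}$.
\end{lemma}
\begin{proof}
Whenever a ball uses a new port, it reaches a uniformly random bin among those it has not used. So we may give each ball, in advance, a random ordered list of $d$ distinct bins, and let its $i$th new port lead to the $i$th entry. All communication takes place in the resulting bipartite graph $G$. The label of a node encodes its identifier and its random bits. We may generate the order of a ball's list by sorting its neighbors by label and applying a random permutation read from its own bits.

For an edge $e$ between a ball and a bin $v$, set $x_e=1$ if the ball commits to $v$ and at most $L$ balls do so. Otherwise set $x_e=0$. Information travels two edges per round, so $x_e$ is determined by $B_r(v)$. The same definition gives a rule on the tree. There each vertex decodes from its label a uniformly random identifier and its random bits, and a node that observes something impossible in $G$ stops. Let $\delta_0$ be the deficiency of this rule. For a bin $v$, put
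\[
f(v)=\min\Big\{2\Delta,\ z_v+\frac1d\sum_{b\text{ adjacent to }v}z_b\Big\}.
\]
This is a function of $B_{r+2}(v)$. On the tree the truncation has no effect, and $\E f=\delta_0$.

We couple the views of radius $r+2$ around two independent random bins of $G$ with two independent trees. The two tree views have at most $Q=\Delta^{r+4}$ vertices together. Explore $G$ breadth first. To process a bin, reveal the undiscovered balls adjacent to it, and their other bins. Suppose that $i\le Q$ bins have been processed and $i'\le Q$ balls discovered. The undiscovered balls choose independent uniform $d$-sets of unprocessed bins. So the number of new balls at the next bin is binomial, with parameters $m-i'$ and $d/(n-i)$.

This binomial is within total variation distance $d/(n-i)$ of the Poisson distribution of the same mean, and that mean is $d\mu\pm O(\Delta Q/n)$. Each newly revealed node can be coupled with a node of independent uniform identifier, distinct from all nodes seen so far, except with probability $O(Q/n)$. In total, the coupling fails with probability $O(\Delta Q^2/n)=O(n^{-0.9})$.

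Let $Z$ be the average of $f$ over the bins of $G$. By the coupling,
\[
\E(Z-\delta_0)^2=O(\Delta^2n^{-0.9})=O(n^{-0.8}).
\]
When the algorithm succeeds, $Z=L-m/n=\eps$. This has probability at least $1/2$, so $|\eps-\delta_0|=O(n^{-0.4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $R\ge1$, we may assume that $T$ exceeds a large absolute constant. Then both $\log_\mu(1/\eps)$ and $\log_{d\mu}n$ are large, and in particular $L\le\mu+1\le\Delta$. Let $r=2R+2$. If $\Delta^{r+4}>n^{1/30}$, then $R=\Omega(\log_{d\mu}n)=\Omega(T)$.

Otherwise, Lemma~\ref{lem:sim} lets us apply Theorem~\ref{thm:tree} with $\delta=\eps+n^{-1/3}$. Here $h\le\ln n\le\mu$, so $\Gamma\le\mu^7$. As $\log_\mu(1/\delta)$ is large,
\[
r\ge K\Big(\frac{\log_\mu(1/\delta)}{14}-2\Big)=\Omega\big(\lceil\log_{d\mu}(1/\delta)\rceil\cdot\log_\mu(1/\delta)\big).
\]
If $\eps\ge n^{-1/3}$, then $\delta\le2\eps$, and we obtain the first term of~\eqref{eq:T} up to a constant factor. If $\eps<n^{-1/3}$, we obtain $r=\Omega(\log_\mu n)$, which is at least the second term up to a constant factor.
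\end{proof}

\section{Matchings on Regular Trees}
A finitary factor of i.i.d.\ perfect matching is a perfect matching computed equivariantly from the labels, such that the partner of each vertex $v$ is almost surely determined by some finite view $B_t(v)$. The least such $t$ is the coding radius of $v$.

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
Take $d=\Delta$, $D\equiv\Delta$ and $L=1$. The random tree is then the $\Delta$-regular tree with its bipartition. An $r$-round algorithm as in the theorem gives a rule of radius $r$ and deficiency at most $\delta=2\eps$. For fixed $\Delta$ we have $K=\Theta(\log(1/\eps))$ and $\log\Gamma=O(\log\log(1/\eps))$. Theorem~\ref{thm:tree} yields
\[
r=\Omega\big(\log^2(1/\eps)/\log\log(1/\eps)\big).
\]
Given a finitary perfect matching, keep each of its edges that has an end of coding radius at most $r$. This is a rule of radius $r$, and it leaves a vertex unmatched with probability at most $\Pr[X>r]$. The displayed bound therefore holds for every sufficiently small positive $\eps\ge\Pr[X>r]$. Solving for $\eps$ gives $\Pr[X>r]\ge\exp(-O(\sqrt{r\log r}))$.
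\end{proof}

\section{Conclusion}
For $m/n\ge\ln^{100}n$ and unrestricted message size, we have determined the round complexity of symmetric allocation up to a constant factor, for every target load and every number $d\ge2$ of contacts per ball. The load $\lceil m/n\rceil+1$ takes a constant number of rounds. The cost of the last unit depends on the distance from $m/n$ up to $\lceil m/n\rceil$. With few contacts it is quadratic in the logarithm of this distance, until it reaches the time needed to learn the whole instance.

Three questions remain. Can perfect balance be reached in $O(\lceil\log_{d\mu}n\rceil)$ rounds with short messages? What is the trade-off for smaller $m/n$, where concentration no longer holds at every bin? Finally, can the factor $\log\log(1/\eps)$ be removed from Theorem~\ref{thm:matching}?

\end{document}
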